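\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\up}{\overline{\theta}}

\title{\bf Comparing Small Areas Without a Linking Model:\\
Near-Optimality under Balanced Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Simultaneous intervals for empirical best predictors were introduced so that
small areas can be compared validly. We ask how many comparisons are possible,
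and how many of them require a random-effects model. For independent normal
(known variance), Poisson or binomial data, we construct intervals with
finite-sample simultaneous coverage for every fixed vector of area parameters.
For $D$ areas with equal sample sizes and no covariates, they are nearly optimal
under the Poisson-gamma, Poisson-lognormal and logit mixed models, and under
normal sampling with any log-concave random effects. Namely, there is
$L=O(\log^5D)$ such that, with probability at least $1-1/D$, whenever the
$k\geqslant L$ highest observed areas truly exceed the $l\geqslant L$ lowest, the
intervals separate the $k/L$ highest from the $l/L$ lowest. An analogous bound
holds against every procedure that knows the model. We also find the optimal
growth exponent of the number of comparisons in two area-level models, and our
intervals attain it. In the balanced Fay--Herriot model with reliability
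$\gamma$, it is $4\gamma(1-\gamma)$ for $\gamma\leqslant1/2$ and $2\gamma$
otherwise. Tukey's method attains at most $2\gamma$, and max-type intervals
around empirical best predictors at most $4-2/\gamma$.
\end{abstract}

\section{Introduction}

Generalized linear mixed models (GLMM) are the usual tool for counts and
proportions in small area estimation. They combine a sampling model for the data
of each area with a linking model for the area parameters. The estimates often
serve to compare areas, for instance to decide which counties are poorer than
others. \citet{RLSa} stress that individual intervals cannot justify such
statements, and construct simultaneous confidence intervals (SCI) around the
empirical best predictor (EBP). Their work raises two questions. How many
comparisons among $D$ areas can any valid method make? And how many of them are
owed to the linking model? The second question matters because a joint statement
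about $D$ areas relies on tail probabilities of order $1/D$, where a
random-effects distribution is hardest to check.

We introduce SCI which use no linking model and are valid for every fixed vector
of parameters. For areas with equal sample sizes and no covariates, we prove that
they detect, up to a power of $\log D$, every separation between the top and the
bottom of the observed ranking that is true and involves enough areas. No
procedure can do essentially better, even if it knows the linking model with all
its parameters. This holds for the three model families of \citet{RLSa}, and for
normal sampling with any log-concave random effects. We then compute the optimal
number of comparisons, up to a factor $D^{o(1)}$, under the Fay--Herriot model and
the balanced Poisson-gamma model. In the former we allow bounded covariate
effects and unequal variances, provided that many areas have nearly the smallest
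variance. Two consequences in the balanced case may be unexpected. Tukey's method
loses a power of $D$ as soon as the sampling variance exceeds the random-effects
variance. Max-type SCI around the EBP lose a power of $D$ in both models, for all
parameter values.

The literature on comparing many units is large. Simultaneous inference for mixed
parameters is developed by \citet{Ganesh}, \citet{RLSb} and \citet{KKS}, who also
study coverage conditional on the random effects. \citet{GT} observe that
shrinkage makes a single comparison more conservative. \citet{AGZ} and
\citet{MRSW} obtain confidence sets for ranks from pairwise tests, and the former
measure performance by the proportion of ordered pairs. \citet{HM} study how many
extreme ranks are observed correctly, whereas \citet{HF} and \citet{Sood} verify
that the observed leaders are the true ones. \citet{HN} and \citet{GK} treat
ranking and selection by empirical Bayes methods under average error criteria. We
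are not aware of an earlier result on the largest number of orderings that can be
asserted without any error, or on attaining it without knowledge of the prior.

Our construction draws on several known ideas. \citet{ZSS} and \citet{EPG} reduce
a Bonferroni correction by conditioning on a tail event, and \citet{SS} estimate
the number of true hypotheses from the large $p$-values. \citet{BS} use weights
that depend on the hypothesized parameter, and \citet{ZF} concentrate a
simultaneous region on the leading units. Leave-one-out calibration appears in
\citet{FL} and \citet{IWR}.

Section~\ref{sec:model} introduces the models. Section~\ref{sec:sci} contains the
intervals and the main theorem, and Section~\ref{sec:rates} the explicit
exponents. We conclude in Section~\ref{sec:conc}. All proofs are in the Appendix.

\section{Comparisons Under Generalized Linear Mixed Models}\label{sec:model}

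\subsection{Sampling models and comparison rules}

Let $\theta_d\in\mathbb{R}$ be the parameter of area $d\in[D]=\{1,\dots,D\}$,
$D\geqslant2$. Given $\theta_1,\dots,\theta_D$, the observations are independent
and follow one of the sampling models
\[
y_d\sim N(\theta_d,\sigma_d^2),\qquad
y_d\sim \mathrm{Poiss}(n_de^{\theta_d}),\qquad
y_d\sim \mathrm{Bin}\{n_d,\,e^{\theta_d}/(1+e^{\theta_d})\},
\]
with $\sigma_d$ or $n_d$ known. We rank the areas by a score $Y_d$. For normal
data $Y_d=y_d/\sigma_d$. For counts $Y_d=(y_d+U_d)/n_d$, where the $U_d$ are
independent uniform variables on $(0,1)$ which break ties. The \emph{top $k$} are
the $k$ areas with the highest scores, and the \emph{bottom $l$} are defined
likewise.

Let $F_{d,t}$ be the continuous distribution function of $Y_d$ when $\theta_d=t$,
and $S_{d,t}=1-F_{d,t}$. The likelihood ratio is monotone in $Y_d$. Hence, for
$x<z$, the functions $S_{d,t}(x)$ and $S_{d,t}(z)/S_{d,t}(x)$ are nondecreasing in
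$t$, and $F_{d,t}(x)/F_{d,t}(z)$ is nonincreasing in $t$. Moreover, under any
prior, $P(\theta_d\leqslant t\mid Y_d=z)$ is nonincreasing in $z$.

A \emph{rule} is a set $\A$ of ordered pairs of areas, computed from the scores
and possibly from independent random numbers. It may depend on the true linking
model. The pair $(d,j)\in\A$ stands for the claim $\theta_d>\theta_j$, and $\A$
is \emph{correct} if all its claims are true. We say that $\A$ \emph{reaches}
$(k,l)$ if at least $k$ areas are each claimed to exceed at least $l$ areas. It
\emph{separates} one set of areas from another if it claims that every member of
the first exceeds every member of the second.

\subsection{Four linking models}

A model is \emph{balanced} if $\sigma_d$ or $n_d$ does not depend on $d$ and the
$\theta_d$ are independent and identically distributed. We consider four balanced
models.
\begin{itemize}
\item[M1.] \emph{Normal area-level model.} The data are normal and $\theta_d$ has
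an arbitrary log-concave density.
\item[M2.] \emph{Poisson-gamma model.} The data are Poisson and $e^{\theta_d}$ has
a gamma distribution with shape $\delta$.
\item[M3.] \emph{Poisson-lognormal model.} The data are Poisson and
$\theta_d\sim N(\beta,\delta^2)$.
\item[M4.] \emph{Logit model.} The data are binomial and
$\theta_d\sim N(\beta,\delta^2)$.
\end{itemize}
Here $\delta>0$. Models M2--M4 are the balanced versions of those in
\citet{RLSa}.

\section{Simultaneous Intervals and Multiple Comparisons}\label{sec:sci}

Fix $\alpha\in(0,1/2]$. Areas with extreme ranks take part in most comparisons, so
they should receive most of the error probability. Give rank $r$ the weight
\[
\omega_r=\frac1{2H}\Big(\frac1r+\frac1{D+1-r}\Big),\qquad H=\sum_{r=1}^D\frac1r ,
\]
so that $\sum_r\omega_r=1$. The observed rank of an area depends on its own
sampling error, and cannot be used directly. We use instead the expected weight
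of the rank that area $d$ would obtain if its parameter were $t$ and the other
scores stayed as they are. With $Z_1>\dots>Z_{D-1}$ denoting these other scores,
$Z_0=\infty$ and $Z_D=-\infty$, this is
\[
w_d(t)=\sum_{r=1}^D\omega_r\{F_{d,t}(Z_{r-1})-F_{d,t}(Z_r)\}.
\]
Our SCI have the limits
\begin{equation}\label{eq:sci}
\lo_d=\inf\Big\{t:S_{d,t}(Y_d)\geqslant\frac{\alpha}2w_d(t)\Big\},\qquad
\up_d=\sup\Big\{t:F_{d,t}(Y_d)\geqslant\frac{\alpha}2w_d(t)\Big\},
\end{equation}
with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The associated rule is
$\hA=\{(d,j):\lo_d>\up_j\}$.

\begin{proposition}\label{prop:valid}
Under each sampling model, balanced or not, and for every fixed
$(\theta_1,\dots,\theta_D)$,
\[
P(\lo_d\leqslant\theta_d\leqslant\up_d\ \ \forall d\in[D])\geqslant1-\alpha .
\]
In particular, $\hA$ is correct with probability at least $1-\alpha$.
\end{proposition}

\begin{remark}
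Coverage therefore holds under every linking model, including spatially
correlated ones. Little is lost relative to Bonferroni intervals, because
$w_d(t)\geqslant2/\{(D+1)H\}$. For normal data with $D=52$ and $\alpha=0.05$, our
intervals are never more than about $7\%$ longer.
\end{remark}

Our main result compares $\hA$ first with the unobserved truth, and then with an
arbitrary rule.

\begin{theorem}\label{thm:main}
Assume one of the balanced models M1--M4. There is a constant $C$, absolute under
M1 and depending only on $\delta$ under M2--M4, such that the following holds with
$L=C\alpha^{-1}\log^5(D/\alpha)$.
\begin{itemize}
\item[(a)] With probability at least $1-1/D$, for all integers $k,l\in[L,D]$: if
every area in the top $k$ has a larger parameter than every area in the bottom
$l$, then $\hA$ separates the top $\lceil k/L\rceil$ from the bottom
$\lceil l/L\rceil$.
\item[(b)] Let $\A$ be any rule. With probability at least $1-1/D$, for all
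integers $k,l\in[L,D]$: if $\A$ is correct and reaches $(k,l)$, then $\hA$
separates the top $\lceil k/L\rceil$ from the bottom $\lceil l/L\rceil$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:count}
Under the same assumptions, for any rule $\A$, with probability at least $1-1/D$
either $\A$ contains a false claim or
\[
|\A|\leqslant H\max\big(L^2|\hA|,\ LD\big).
\]
\end{corollary}

The constant does not depend on the area sample size or on the location of the
random effects, and under M1 it does not depend on their distribution at all.
These may all vary with $D$. Although $\hA$ does not use the shape of the
random-effects distribution, some restriction on it is needed for optimality.
Without one, every rule that is valid for fixed parameters can lose a power of
$D$. From now on, $\lambda=\sqrt{2\log D}$, and limits are taken as $D\to\infty$
with $\alpha$ fixed.

\begin{proposition}\label{prop:shape}
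Let $y_d\sim N(\theta_d,1)$, where the $\theta_d$ are independent and equal
$\pm0.501\lambda$ with probability $1/2$ each. With probability tending to one,
the top $\lfloor D/5\rfloor$ all have larger parameters than the bottom
$\lfloor D/5\rfloor$. Yet any rule that is correct with probability at least
$1-\alpha$ for every fixed parameter vector reaches $(D^{0.99},D^{0.99})$ with
probability at most $\alpha+o(1)$.
\end{proposition}

\section{The Number of Comparisons in Two Area-Level Models}\label{sec:rates}

We say that $\hA$ \emph{attains the optimal exponent} $\tau$ if, for every
$\xi>0$,
\[
P(|\hA|\geqslant D^{\tau-\xi})\to1\qquad\text{and}\qquad
\sup_{\A}P(\A\text{ is correct and }|\A|\geqslant D^{\tau+\xi})\to0 .
\]
The supremum includes all rules that know the linking model.

\subsection{Fay--Herriot model}

Following \citet{FH}, let the data be normal and
$\theta_d=\mathbf{x}_d^t\boldsymbol\beta+\delta u_d$, with independent
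$u_d\sim N(0,1)$ and fixed $\delta>0$. Assume that the
$\mathbf{x}_d^t\boldsymbol\beta$ are uniformly bounded. Assume also that
$\sigma_d\geqslant\sigma$ for a fixed $\sigma>0$, and that for each $\xi>0$ there
are $D^{1-o(1)}$ areas with $\sigma_d\leqslant\sigma+\xi$. Let
$\gamma=\delta^2/(\delta^2+\sigma^2)$ be the reliability of the most precise
areas.

\begin{theorem}\label{thm:fh}
Under these assumptions, let $a,b\in[0,1)$.
\begin{itemize}
\item[(a)] If $\arcsin\sqrt a+\arcsin\sqrt b<2\arcsin\sqrt\gamma$, then with
probability tending to one $\hA$ separates at least $D^a$ areas from at least
$D^b$ areas.
\item[(b)] If $\arcsin\sqrt a+\arcsin\sqrt b>2\arcsin\sqrt\gamma$, then the
probability that $\A$ is correct and reaches $(D^a,D^b)$ tends to zero, uniformly
over all rules $\A$.
\item[(c)] The rule $\hA$ attains the optimal exponent, which is
$\tau=4\gamma(1-\gamma)$ for $\gamma\leqslant1/2$ and $\tau=2\gamma$ for
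$\gamma\geqslant1/2$.
\end{itemize}
\end{theorem}

The change at $\gamma=1/2$ reflects a change in the best kind of comparison. With
reliable data, one should separate two groups of equal size. With noisy data, one
should separate a few extreme areas from a much larger group.

When a positive fraction of all pairs can be ordered, logarithmic factors matter
and Theorem~\ref{thm:main} says little. In the normal case, $\hA$ then attains the
optimal fraction.

\begin{proposition}\label{prop:fraction}
Let $y_d\sim N(\theta_d,1)$ with independent $\theta_d\sim N(0,\delta_D^2)$, where
$\delta_D^2/\log D\to v\in(0,\infty)$. Put $p=1-\Phi(2/\sqrt v)$. For every
$\xi>0$, $P\{|\hA|\geqslant(p-\xi)D^2\}\to1$, whereas
$\sup_\A P\{\A\text{ is correct and }|\A|\geqslant(p+\xi)D^2\}\to0$.
\end{proposition}

\subsection{Poisson-gamma model}

Under M2, let $\mu_d=n_de^{\theta_d}$ have fixed shape $\delta$ and fixed mean
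$\bar\mu$. The best predictor of $\mu_d$ is $\gamma(y_d+\delta)$, where now
$\gamma=\bar\mu/(\bar\mu+\delta)$.

\begin{theorem}\label{thm:pg}
In this balanced model $\hA$ attains the optimal exponent, which is $\tau=1$ for
$\gamma\leqslant1/e$ and $\tau=2-e\gamma\log(1/\gamma)$ for $\gamma\geqslant1/e$.
\end{theorem}

\subsection{Performance of existing procedures}

In the balanced Fay--Herriot and Poisson-gamma models, the max-type SCI of
\citet{RLSa,RLSb}, studentized by the leading term of the mean squared error, have
the form
\begin{equation}\label{eq:ebp}
\hat c+\hat\gamma y_d\pm\hat q,\qquad \hat c=O_P(1),\quad \hat\gamma=\gamma+o_P(1).
\end{equation}
Their targets are $\theta_d$ and $\mu_d$, respectively. The next result does not
depend on how the common half-width $\hat q$ is calibrated.

\begin{proposition}\label{prop:others}
For every $\xi>0$, the following holds with probability tending to one.
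\begin{itemize}
\item[(a)] In the balanced Fay--Herriot model, the method of \citet{Tukey},
Bonferroni intervals, and the pairwise step-down tests of \citet{Holm} and
\citet{RW} order at most $D^{2\gamma+\xi}$ pairs. If the intervals \eqref{eq:ebp}
cover all their targets, they order at most $D^{4-2/\gamma+\xi}$ pairs, and none
if $\gamma<1/2$.
\item[(b)] In the balanced Poisson-gamma model, Bonferroni intervals with exact
nonrandomized limits order at most $D^{2-e\log(1/\gamma)+\xi}$ pairs. If the
intervals \eqref{eq:ebp} cover all their targets, they order at most
$D^{2-(2/r)\log(1/\gamma)+\xi}$ pairs, where $r\in(0,1)$ solves
$(1-r)e^r=\gamma$.
\end{itemize}
\end{proposition}

Since $4-2/\gamma<2\gamma$ and $e\gamma r\leqslant e^2/4<2$, the intervals
\eqref{eq:ebp} miss the optimal exponent for every $\gamma\in(0,1)$ in both
models. In the Fay--Herriot model with $\gamma=1/4$, for example, $\hA$ orders
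$D^{3/4-o(1)}$ pairs, Tukey's method at most $D^{1/2+o(1)}$, and \eqref{eq:ebp}
none. The reason for the last fact is simple. Shrinkage multiplies the length of
the intervals by $\sqrt\gamma$, but the distances between their centers by
$\gamma$.

\section{Conclusions}\label{sec:conc}

In the balanced models M1--M4, knowledge of the linking model can enlarge the
groups that are validly ordered by at most a power of $\log D$, once both groups
are of at least that size. The intervals \eqref{eq:sci} achieve the rest without
fitting the model, and remain valid when it is wrong. In the two area-level models
of Section~\ref{sec:rates} they attain the optimal exponent.

The results have limits. We have not optimized $L$, and Theorem~\ref{thm:main}
gives no numerical guarantee of power for a few dozen areas. The sampling model
must be correct, so survey-weighted totals should not be treated as Poisson
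counts. For counts the intervals are randomized, and we claim no optimality when
there are covariates or unequal sample sizes. Finally, our criterion is the
ordering of named pairs without error. The results do not question the value of a
linking model for point prediction or for short intervals.

\appendix
\section{Appendix}

\subsection{Regularity of the four models}\label{app:reg}

In a balanced model we drop the index $d$. Rescaling does not change $\hA$, so we
take $\sigma=1$ for normal data and $Y=y+U$ for counts. The law $P_t$ of $Y$ given
$\theta=t$ has a density $\exp\{ty-B(t)\}$ with respect to a fixed measure, and
\begin{equation}\label{eq:sc}
|B'''|\leqslant\kappa B'',
\end{equation}
with $\kappa=0$ under M1 and $\kappa=1$ otherwise. The law $G$ of $\theta$ has a
log-concave density $g$. Its standard deviation $s$ depends only on $\delta$ under
M2--M4. By \citet[Lemmas 5.5 and 5.7]{LV},
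\begin{equation}\label{eq:lv}
g\leqslant1/s,\qquad P(|\theta-\E\theta|>us)\leqslant e^{1-u}\quad(u>1).
\end{equation}
Call $f\geqslant0$ \emph{$K$-unimodal} if
$f(t_2)\geqslant K^{-1}\min\{f(t_1),f(t_3)\}$ whenever $t_1<t_2<t_3$.

\begin{lemma}\label{lem:uni}
For every $x$, the functions $t\mapsto g(t)S_t(x)$ and $t\mapsto g(t)F_t(x)$ are
$K$-unimodal, with $K=1$ under M1 and M2, and $K=e^{\delta^2/2}$ under M3 and M4.
\end{lemma}

\begin{proof}
We may assume that the function is not identically zero. Under M1 it is
log-concave.

Under M2, $g(t)\propto\exp(\delta t-c\mu)$ with $\mu=ne^t$ and some $c>0$. The
Poisson identity $\E_t\{y\mathbf 1(Y>x)\}=\mu S_t(x-1)$ gives
\[
\frac1\mu\,\frac{\partial}{\partial t}\log\{g(t)S_t(x)\}
=\frac\delta\mu-(c+1)+\frac{S_t(x-1)}{S_t(x)} .
\]
The right side decreases in $t$, so the function is unimodal. The same argument
applies with $F$ in place of $S$.

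Under M3 and M4, write $x=i+u$ with $i$ an integer and $u\in[0,1)$, and put
$T_i(t)=P_t(y\geqslant i)$. Then $S_t(x)=T_ih$ with $h=1-u+uT_{i+1}/T_i$. Unless
it is constant, $T_i$ is the distribution function of a shifted log-gamma or a
logit-beta variable. These have log-concave densities, so $T_i$ and $1-T_i$ are
log-concave in $t$. If $T_{i+1}=0$, then $h$ is constant. Otherwise
\[
\{\log(T_{i+1}/T_i)\}'=\E_t(y\mid y\geqslant i+1)-\E_t(y\mid y\geqslant i)\in[0,1],
\]
because a log-concave probability mass function has nonincreasing mean residual
life. Thus $(\log h)'\in[0,1]$. In the same way, $F_t(x)$ is $1-T_{i+1}$ times a
function with logarithmic derivative in $[-1,0]$. In both cases the logarithm $f$
of our function satisfies
\[
f'(t+v)-f'(t)\leqslant1-v/\delta^2\qquad(v>0).
\]
If the minimum of $f$ on $[t_1,t_3]$ is attained at an interior point $t$, then
$f'(t)=0$. Hence $f(t_3)-f(t)\leqslant\sup_v\{v-v^2/(2\delta^2)\}=\delta^2/2$,
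which proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:valid}}

The variable $F_{d,\theta_d}(Y_d)$ is uniform and independent of $w_d(\theta_d)$,
which is a function of the other scores. Therefore $\theta_d\notin[\lo_d,\up_d]$
has probability at most $\alpha\,\E w_d(\theta_d)$. If $R_d$ is the rank of $Y_d$
from the top, then $w_d(\theta_d)=\E(\omega_{R_d}\mid Y_j,\,j\neq d)$. The ranks
almost surely form a permutation of $[D]$, so
$\sum_d\E w_d(\theta_d)=\sum_r\omega_r=1$. \hfill$\square$

\subsection{Two auxiliary lemmas}

The first lemma gives all our positive results. Put $\varepsilon=\alpha/(4H)$ and
$R(x)=\min(D,\,1+\#\{j:Y_j>x\})$.

\begin{lemma}\label{lem:sep}
Let $t\in\mathbb{R}$ and $x\in[-\infty,\infty)$. If
$S_{d,t}(Y_d)<\varepsilon S_{d,t}(x)/R(x)$, then $\lo_d>t$. If
$F_{d,t}(Y_d)<\varepsilon S_{d,t}(x)/R(x)$, then $\up_d<t$. For $x=-\infty$ the
threshold equals $\varepsilon/D$.
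\end{lemma}

\begin{proof}
A score above $x$ would have rank at most $R(x)$. Hence
$\alpha w_d(u)/2\geqslant\varepsilon S_{d,u}(x)/R(x)$ for every $u$. The first
hypothesis forces $Y_d>x$, so $S_{d,u}(Y_d)/S_{d,u}(x)$ is nondecreasing in $u$.
Thus $S_{d,u}(Y_d)<\alpha w_d(u)/2$ for all $u\leqslant t$, and by continuity also
slightly beyond $t$. The second claim follows likewise, since
$F_{d,u}(Y_d)/S_{d,u}(x)$ is nonincreasing in $u$.
\end{proof}

The second lemma gives all our impossibility results. We apply it conditionally on
the scores and on the randomization of the rule. The $\theta_d$ are then
independent and follow their posterior laws.

\begin{lemma}\label{lem:imp}
Let $\theta_1,\dots,\theta_D$ be independent, $\A$ a fixed set of pairs, and
$\mathcal N_d=\{j:(d,j)\in\A\}$. For every nonempty $\mathcal K\subset[D]$ and
every $t$,
\[
P(\A\text{ is correct})\leqslant\prod_{d\in\mathcal K}P(\theta_d>t)
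+\max_{d\in\mathcal K}\prod_{j\in\mathcal N_d}P(\theta_j<t).
\]
\end{lemma}

\begin{proof}
Let $V_d$ be the event that $d$ is the first index in $\mathcal K$ with
$\theta_d\leqslant t$. The first term is the probability that no $V_d$ occurs. On
$V_d$, correctness requires $\theta_j<t$ for all $j\in\mathcal N_d$. If
$\mathcal N_d$ contains $d$ or an earlier member of $\mathcal K$, correctness is
impossible on $V_d$. Otherwise the requirement is independent of $V_d$. Now sum
over the disjoint events $V_d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:count}}

Put $\Lambda=\log(D/\alpha)$ and $L=C_0K(1+\kappa s)\Lambda^5/\alpha$, with $C_0$ a
large absolute constant. There is nothing to prove unless $D\geqslant L$. So $D$ is
large, and we may use $\Lambda\geqslant2$,
$\varepsilon\geqslant\alpha/(8\Lambda)$ and $e^{-2\Lambda}<\varepsilon/D$.

For real $r\in(0,D]$, define the marginal quantiles $x_r$ and $x_r'$ by
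$DP(Y>x_r)=DP(Y<x_r')=r$, with $x_D=-\infty$ and $x_D'=\infty$. Let $\Omega$ be the
event that, for all $r\in[200\Lambda,D]$, both $\#\{d:Y_d>x_r\}$ and
$\#\{d:Y_d<x_r'\}$ lie in $[r/2,2r]$. For integer $r$, each count deviates from $r$
by more than $r/4$ with probability at most $2e^{-r/48}$, by Chernoff's bound. A
union bound and rounding give $P(\Omega^c)\leqslant4D^{-3}$.

Define the expected numbers of areas on the wrong side of a cut $t$,
\[
E_+(t,r)=DP(Y>x_r,\ \theta\leqslant t),\qquad E_-(t,r)=DP(Y<x_r',\ \theta>t).
\]
They are continuous in each argument, and $E_\pm(t,r)/r$ is nondecreasing in $r$.
Call a pair of integers $k,l\in[L,D]$ \emph{feasible} if, for some $t$,
\begin{equation}\label{eq:feas}
E_+(t,k/4)\leqslant2\Lambda\qquad\text{and}\qquad E_-(t,l/4)\leqslant2\Lambda .
\end{equation}

\medskip\noindent\textbf{Step 1: correct rules reach only feasible pairs.}
Let $(k,l)$ be infeasible. As $t$ increases, $E_+(t,k/4)$ rises from zero and
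$E_-(t,l/4)$ falls to zero. At some $t$ they are equal, and hence both exceed
$2\Lambda$. By monotonicity of the posterior,
\[
P(\theta\leqslant t\mid Y=z)\geqslant8\Lambda/k\quad(z\leqslant x_{k/4}),\qquad
P(\theta>t\mid Y=z)\geqslant8\Lambda/l\quad(z\geqslant x'_{l/4}).
\]
On $\Omega$, any $k$ areas include at least $k/2$ with $Y_d\leqslant x_{k/4}$, and
any $l$ areas include at least $l/2$ with $Y_j\geqslant x_{l/4}'$. By
Lemma~\ref{lem:imp}, on $\Omega$ a rule that reaches some infeasible pair is
correct with conditional probability at most $2e^{-4\Lambda}\leqslant2D^{-4}$.

For (b), apply this to $\A$. For (a), apply it to each of the at most $D^2$ rules
which separate the top $k$ from the bottom $l$. The exceptional probability is at
most $4D^{-3}+2D^{-2}\leqslant1/D$. It remains to show that on $\Omega$ the
conclusion of the theorem holds for every feasible pair.

\medskip\noindent\textbf{Step 2: a reduction.}
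Work on $\Omega$, and fix $k,l,t$ satisfying \eqref{eq:feas}. The weights and the
properties in Section~\ref{app:reg} are preserved under the reflection
$(\theta,Y)\mapsto(-\theta,-Y)$. So we may assume $G(-\infty,t]\geqslant1/2$. Put
\[
k_1=200\Lambda k/L,\qquad l_1=200\Lambda l/L,\qquad \nu=\kappa+1/s .
\]
At least $k_1/2\geqslant\lceil k/L\rceil$ scores exceed $x_{k_1}$, and at least
$\lceil l/L\rceil$ lie below $x_{l_1}'$. It suffices to find $t'$ such that
\begin{equation}\label{eq:goal}
Y_d>x_{k_1}\ \Rightarrow\ \lo_d>t',\qquad Y_d<x_{l_1}'\ \Rightarrow\ \up_d<t' .
\end{equation}

\medskip\noindent\textbf{Step 3: the case $B''(t)\geqslant2048\Lambda\nu^2$.}
Let $\Delta=1/(4\nu)$ and $t'=t-\Delta/2$. Let $z_+$ and $z_-$ be the medians of
$P_t$ and $P_{t-\Delta}$. By \eqref{eq:feas},
$DG(t,\infty)\geqslant k/4-2\Lambda\geqslant k/8$, so
$DP(Y>z_+)\geqslant k/16\geqslant k_1$. By \eqref{eq:lv},
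$G(-\infty,t-\Delta]\geqslant1/4$, so $DP(Y<z_-)\geqslant D/8\geqslant l_1$. Thus
$x_{k_1}\geqslant z_+$ and $x_{l_1}'\leqslant z_-$.

By \eqref{eq:sc}, $B''\geqslant B''(t)/2$ on $[t-\Delta,t]$. The Hellinger affinity
of $P_{t'}$ and $P_t$ is therefore
\[
\exp\Big\{B\Big(\frac{t+t'}2\Big)-\frac{B(t)+B(t')}2\Big\}
\leqslant\exp\{-\Delta^2B''(t)/64\}\leqslant e^{-2\Lambda}.
\]
The affinity bounds the sum of the two errors of the likelihood ratio test. So
$S_{t'}(z)+F_t(z)\leqslant e^{-2\Lambda}$ for some $z$. This forces
$z\leqslant z_+$, whence $S_{t'}(z_+)\leqslant e^{-2\Lambda}<\varepsilon/D$. In the
same way $F_{t'}(z_-)<\varepsilon/D$. Lemma~\ref{lem:sep} with $x=-\infty$ gives
\eqref{eq:goal}.

\medskip\noindent\textbf{Step 4: the case $B''(t)<2048\Lambda\nu^2$.}
We take $t'=t$ and put $\eta=1/(\nu\Lambda)$. First we show that, for an absolute
constant $c\in(0,1)$ and every event $V$,
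\begin{equation}\label{eq:stab}
|u-t|\leqslant\eta,\quad P_t(V)\geqslant e^{-2\Lambda}
\quad\Longrightarrow\quad cP_t(V)\leqslant P_u(V)\leqslant c^{-1}P_t(V).
\end{equation}
Let $\{t_0,t_1\}=\{t,u\}$ and $h=t_1-t_0$. By convexity and Taylor's formula,
\[
\log\E_{t_0}\Big(\frac{dP_{t_1}}{dP_{t_0}}\Big)^{\Lambda}
=B(t_0+\Lambda h)-B(t_0)-\Lambda\{B(t_1)-B(t_0)\}
\leqslant\frac1{2\nu^2}\sup_{|v-t|\leqslant2/\nu}B''(v).
\]
By \eqref{eq:sc}, this is at most $1024e^2\Lambda$. H\"older's inequality gives
$P_{t_1}(V)\leqslant C_1P_{t_0}(V)^{1-1/\Lambda}$ with $C_1$ absolute. Use this in
both orders, together with $P_t(V)^{1/(\Lambda-1)}\geqslant e^{-4}$, to obtain
\eqref{eq:stab}.

Next we choose the point $x$ in Lemma~\ref{lem:sep}. The ratio $E_+(t,r)/r$ is at
most $1/2$ at $r=k/4$ and at least $1/2$ at $r=D$. Fix $r\in[k/4,D]$ at which it
equals $1/2$, and put $x=x_r$. Let $Q$ be the law of $\theta$ given $Y>x$. It has
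median $t$, and its density $q(u)=Dg(u)S_u(x)/r$ is $K$-unimodal by
Lemma~\ref{lem:uni}.

Since $q\leqslant Dg$, \eqref{eq:lv} shows that $Q$ has mass at most $1/4$ outside
an interval of length $\rho=4s\Lambda\geqslant\eta$. Hence $Q$ gives mass at least
$1/4$ to each of $[t-\rho,t]$ and $[t,t+\rho]$. If $Q[t,t+\eta]<1/8$, then
$q\geqslant1/(8\rho)$ at some point of $[t+\eta,t+\rho]$ and at some point of
$[t-\rho,t]$. Consequently $q\geqslant1/(8K\rho)$ on $[t,t+\eta]$. The same
argument applies to the left of $t$. In all cases,
\begin{equation}\label{eq:Q}
\min\{Q[t-\eta,t],\,Q[t,t+\eta]\}\geqslant\frac{\eta}{8K\rho}=\frac1M,\qquad
M=32K(1+\kappa s)\Lambda^2 .
\end{equation}
For the left interval, \eqref{eq:Q} and monotonicity of $S_u(x)$ give
$r/M\leqslant DG[t-\eta,t]\,S_t(x)$. Since $r\geqslant L/4\geqslant M$, it follows
that $S_t(x)\geqslant1/D$. We may therefore apply \eqref{eq:stab} to $\{Y>x\}$ on
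the right interval. Together,
\begin{equation}\label{eq:key}
D\min\{G[t-\eta,t],\,G[t,t+\eta]\}\geqslant\frac cM\cdot\frac r{S_t(x)} .
\end{equation}
In words, the multiplicity $r/S_t(x)$ for which Lemma~\ref{lem:sep} corrects is at
most $M/c$ times the expected number of areas just below, or just above, the cut.

If $S_t(x_{k_1})<e^{-2\Lambda}$, the first implication in \eqref{eq:goal} follows
from the threshold $\varepsilon/D$ in Lemma~\ref{lem:sep}. Otherwise,
\eqref{eq:key}, \eqref{eq:stab} and \eqref{eq:feas} give
\[
\frac{c^2r\,S_t(x_{k_1})}{MS_t(x)}
\leqslant D\int_{t-\eta}^tg(u)S_u(x_{k_1})\,du
\leqslant E_+(t,k_1)\leqslant\frac{k_1}{k/4}\,2\Lambda=\frac{1600\Lambda^2}L .
\]
For $C_0$ large, this yields $S_t(x_{k_1})<\varepsilon S_t(x)/(3r)$. On $\Omega$ we
have $R(x)\leqslant3r$, so Lemma~\ref{lem:sep} again gives the first implication.

For the second implication, either $F_t(x'_{l_1})<e^{-2\Lambda}<\varepsilon/D$, or
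the last display holds with $F_u(x'_{l_1})$, $[t,t+\eta]$ and $E_-(t,l_1)$ in place
of $S_u(x_{k_1})$, $[t-\eta,t]$ and $E_+(t,k_1)$. In the latter case
$F_t(x'_{l_1})<\varepsilon S_t(x)/(3r)$. Lemma~\ref{lem:sep} applies in both
cases. This proves \eqref{eq:goal} and the theorem.

\medskip\noindent\textbf{Step 5: the corollary.}
Let $N_1\geqslant\dots\geqslant N_D$ be the ordered sizes of the sets
$\mathcal N_d$. Then $\A$ reaches $(k,N_k)$ for each $k$, and
\begin{equation}\label{eq:deg}
|\A|=\sum_kN_k\leqslant H\max_kkN_k .
\end{equation}
Take the maximizing $k$. If $\min(k,N_k)<L$, then $kN_k\leqslant LD$. Otherwise
part (b) gives $kN_k\leqslant L^2|\hA|$ whenever $\A$ is correct.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:shape}}

Put $\mu=0.501\lambda$. Since $P(y_d>\mu)\geqslant1/4$, with probability tending to
one the top $\lfloor D/5\rfloor$ all have $y_d>\mu$. With probability tending to
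one no sampling error exceeds $2\mu$ in modulus, and then these areas have
$\theta_d=\mu$. The bottom is symmetric.

For the second claim we use an undetectable sparse mixture, as in \citet{Ingster}
and \citet{DJ}. Modify the prior by setting $\theta_d=0$ with probability
$p=D^{-0.626}$. With $\phi$ the standard normal density, the original marginal
density is $f(y)=\phi(y)e^{-\mu^2/2}\cosh(\mu y)$. The $\chi^2$ divergence of the
new marginal from $f$ is at most
\[
p^2\int\phi^2/f\leqslant p^2e^{\mu^2/2}=D^{-1.252+0.501^2}=o(1/D).
\]
Thus the total variation distance between the two laws of the data tends to zero.

Under the new prior, the expected number of areas with $|y_d|>0.602\lambda$ is
$O(D^{1-0.101^2})=o(D^{0.99})$. Every other area has
$P(\theta_d=0\mid y_d)\geqslant p\,\phi(y_d)/\phi(0)\geqslant D^{-0.989}$. By
Lemma~\ref{lem:imp} with $t=0$, the probability of being correct and reaching
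$(D^{0.99},D^{0.99})$ tends to zero. The rule is incorrect with probability at most
$\alpha$, so it reaches this pair with probability at most $\alpha+o(1)$. The same
bound then holds under the original prior. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fh} and Proposition \ref{prop:fraction}}

Write $a=\sin^2u$, $b=\sin^2v$ and $\gamma=\sin^2\psi$ with angles in $[0,\pi/2)$.
Then $\delta/\sigma=\tan\psi$. We use $1-\Phi(z\lambda)=D^{-z^2+o(1)}$ for
$z\geqslant0$.

\medskip\noindent\textbf{Part (a).}
Since $u+v<2\psi<\pi$, there is $\varphi$ with $u<\psi-\varphi<\pi/2$ and
$v<\psi+\varphi<\pi/2$. By symmetry, assume $0\leqslant\varphi<\psi$. Put
\[
t=\lambda\delta\sin\varphi,\qquad x=\frac{\lambda\sin\varphi}{\sin\psi\cos\psi}.
\]
There is a set $\mathcal D$ of $D^{1-o(1)}$ areas on which $\sigma_d\to\sigma$
uniformly. Marginally, the scores are independent and normal, with bounded means
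and variances at most $1/\cos^2\psi$. On $\mathcal D$ the variances tend to this
bound. By Markov's inequality,
$R(x)\leqslant D^{1-\sin^2\varphi/\sin^2\psi+o(1)}$ with probability tending to
one. For $d\in\mathcal D$ we have
$x-t/\sigma_d=\lambda\{\sin\varphi\cot\psi+o(1)\}$, so that
\[
\varepsilon S_{d,t}(x)/R(x)\geqslant D^{-\cos^2\varphi+o(1)} .
\]
Also $t/\sigma_d=\lambda\{\tan\psi\sin\varphi+o(1)\}$. For fixed $\xi>0$ and large
$D$, Lemma~\ref{lem:sep} therefore gives, for $d\in\mathcal D$,
\[
\frac{Y_d}\lambda\geqslant\frac{\cos(\psi-\varphi)+\xi}{\cos\psi}
\ \Rightarrow\ \lo_d>t,\qquad
\frac{Y_d}\lambda\leqslant-\frac{\cos(\psi+\varphi)+\xi}{\cos\psi}
\ \Rightarrow\ \up_d<t .
\]
The numbers of such areas are sums of independent indicators, with means
$D^{1-\{\cos(\psi\mp\varphi)+\xi\}^2+o(1)}$. For small $\xi$ these exponents exceed
$a$ and $b$, respectively. Chebyshev's inequality completes the proof.

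\medskip\noindent\textbf{Part (b).}
Choose $\varphi$ with $\psi-u<\varphi<v-\psi$, and put
$t=\lambda\delta\sin\varphi$. All three angles lie in $(-\pi/2,\pi/2)$. Define
$\psi_d\in(0,\psi]$ by $\tan\psi_d=\delta/\sigma_d$. The residuals
$X_d=(y_d-\mathbf{x}_d^t\boldsymbol\beta)/(\delta^2+\sigma_d^2)^{1/2}$ are
independent standard normal variables, and
\[
\theta_d=\mathbf{x}_d^t\boldsymbol\beta+\delta(X_d\sin\psi_d+W_d\cos\psi_d),
\]
where the $W_d$ are standard normal and independent of each other and of the data.

The expected number of areas with $X_d>\lambda\cos u$ is $O(D^a/\lambda)$. With
probability tending to one, every set of at least $D^a$ areas thus contains at
least $D^a/2$ with $X_d\leqslant\lambda\cos u$. For such an area,
$W_d\leqslant-\lambda(\sin u-\xi)$ implies
\[
\theta_d\leqslant O(1)+\lambda\delta\{\sin(\psi_d-u)+\xi\}\leqslant t,
\]
if $\xi>0$ is small and $D$ is large. If $u>0$ and $\xi<\sin u$, this event has
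probability $D^{-(\sin u-\xi)^2+o(1)}$, which is of larger order than $D^{-a}$. If
$u=0$, its probability tends to one. In both cases the first term in
Lemma~\ref{lem:imp} tends to zero, uniformly over the set of areas. The second term
is handled in the same way, since $X_j\geqslant-\lambda\cos v$ and
$W_j\geqslant\lambda(\sin v-\xi)$ imply
$\theta_j\geqslant O(1)+\lambda\delta\{\sin(v-\psi_j)-\xi\}\geqslant t$.

\medskip\noindent\textbf{Part (c).}
We have $a+b=1-\cos(u+v)\cos(u-v)$. For a given value $w$ of $u+v$, its supremum is
$\sin^2w$ if $w\leqslant\pi/2$, and $1-\cos w$ otherwise. This is continuous and
increasing in $w$, and equals $\tau$ at $w=2\psi$. So (a) gives the lower bound.

Conversely, let $|\A|\geqslant D^{\tau+\xi}$. By \eqref{eq:deg}, $\A$ reaches some
$(k,l)$ with $kl\geqslant D^{\tau+\xi}/H$. Round $\log k/\log D$ and
$\log l/\log D$ down to a fixed finite grid in $[0,1)$ which contains zero and has
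mesh at most $\xi/4$. For large $D$, the rule then reaches $(D^a,D^b)$ for a grid
point with $a+b>\tau$. Such a point has $u+v>2\psi$. Part (b) and a union bound
over the grid finish the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:fraction}.}
The variables $y_d/\lambda$ are independent $N(0,v/2+o(1))$. Hence the number of
ordered pairs with $y_d-y_j>z\lambda$ is $\{1-\Phi(z/\sqrt v)+o_P(1)\}D^2$. By
Lemma~\ref{lem:sep} with $x=-\infty$, our intervals lie inside
$y_d\pm\{1+o(1)\}\lambda$. This gives the first claim.

For the second, choose $h>0$ small and $h'$ large so that, with probability tending
to one, at most $(p+\xi/2)D^2$ pairs satisfy $y_d-y_j>(2-4h)\lambda$ or
$\max(|y_d|,|y_j|)>h'\lambda$. A rule with $(p+\xi)D^2$ claims then contains at
least $\xi D^2/2$ other pairs. Discard all claims except these. At least $\xi D/4$
areas $d$ now have $|\mathcal N_d|\geqslant\xi D/4$. A fixed positive fraction of
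them have $y_d$ in a common interval $[z,z+h\lambda]$; call this set $\mathcal K$.
With $t=z-(1-2h)\lambda$, both $y_d-t$ and $t-y_j$ are at most $(1-h)\lambda$ for
$d\in\mathcal K$ and $j\in\mathcal N_d$. The posterior of an area with
$|y|\leqslant h'\lambda$ is $N\{y+o(1),1-o(1)\}$. So every factor in
Lemma~\ref{lem:imp} is at most $1-D^{-(1-h)^2+o(1)}$, and both products tend to
zero. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:pg}}\label{app:pg}

Put $T=\log D$, $h=\log(1/\gamma)$ and $I(x,b)=b-x+x\log(x/b)$. Let $\Gamma_m$ be a
gamma variable with shape $m$ and unit scale. Given $y$, the mean $\mu$ is
distributed as $\gamma\Gamma_{y+\delta}$. The marginal law of $y$ is negative
binomial, and both $P(y=\lfloor xT\rfloor)$ and $P(y\geqslant xT)$ equal
$D^{-xh+o(1)}$. By Stirling's formula, for fixed $x,b>0$, the probabilities
\[
P\{\mathrm{Poiss}(bT)\geqslant xT\},\quad P(\Gamma_{xT+O(1)}\leqslant bT)\quad(b<x),
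\qquad P(\Gamma_{xT+O(1)}\geqslant bT)\quad(b>x)
\]
all equal $D^{-I(x,b)+o(1)}$.

\medskip\noindent\textbf{Lower bound.}
Let $0<b<1$ and $b<x<1/h$ satisfy $I(x,b)+xh>1$. Let $t$ correspond to
$\mu=\gamma bT$. With probability tending to one, $R(bT)\leqslant D^{1-bh+o(1)}$.
Since $I(b,\gamma b)=bh-b(1-\gamma)$, we then have
\[
\varepsilon S_t(bT)/R(bT)\geqslant D^{b(1-\gamma)-1+o(1)} .
\]
Now $I(x,\gamma b)=I(x,b)+xh-b(1-\gamma)>1-b(1-\gamma)$. By Lemma~\ref{lem:sep},
all areas with $y_d\geqslant xT$ have $\lo_d>t$. Next, let $0<\xi<b$. An area with
$y_d=0$ and $U_d\leqslant D^{b-1-\xi}$ has
$F_t(Y_d)\leqslant D^{b(1-\gamma)-1-\xi}$, and hence $\up_d<t$. Counting the two
groups gives $|\hA|\geqslant D^{1-xh+b-2\xi}$ with probability tending to one.

For any $\gamma$, we can take $x$ arbitrarily small and then $b$ so small that
$I(x,b)>1$. This gives the exponent $1$. If $h<1$, then $1<e\gamma<1/h$, and
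$I(x,1)+xh=1+x\log\{x/(e\gamma)\}$. We can thus take $x$ slightly above $e\gamma$
and then $b$ close to one. This gives the exponent $2-e\gamma h$.

\medskip\noindent\textbf{Upper bound.}
By the grid argument for Theorem~\ref{thm:fh}(c), it suffices to exclude
$(D^a,D^b)$ for fixed $a,b<1$ with $a+b>\tau$. Since $\tau\geqslant1$, both $a$ and
$b$ are positive. Put $x=(1-a)/h$. We claim that $b\geqslant x$ or $I(x,b)<a$.

Suppose not, and put $u=b/x<1$. Then $a+b=1+b(1-h/u)$. If $h\geqslant1$, this is
below one, a contradiction. If $h<1$, the inequality $I(x,b)\geqslant1-xh$ reads
$b+x(h-1-\log u)\geqslant1$. As $b<1$, it forces $u<e^{h-1}$. Hence
$a+b\leqslant1+b(1-e\gamma h)\leqslant\tau$, again a contradiction.

By the claim, there are $0<b'<\min(b,x)$ and $x'>x$ with $I(x',b')<a$. With
probability tending to one, fewer than $D^a/2$ areas have $y_d>x'T$. All other
areas satisfy $P(\mu_d\leqslant\gamma b'T\mid y_d)\geqslant D^{-I(x',b')+o(1)}$.
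Every area satisfies
$P(\mu_j\geqslant\gamma b'T\mid y_j)\geqslant P(\Gamma_\delta\geqslant b'T)=D^{-b'+o(1)}$.
These bounds are of larger order than $D^{-a}$ and $D^{-b}$. So both terms in
Lemma~\ref{lem:imp}, with the cut at $\mu=\gamma b'T$, tend to zero.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:others}}

\textbf{Part (a).} Take $\sigma=1$. Then $y_d-y_j\sim N\{0,2/(1-\gamma)\}$, so the
expected number of pairs with $y_d-y_j>z\lambda$ is
\begin{equation}\label{eq:pairs}
D^{2-z^2(1-\gamma)/2+o(1)} .
\end{equation}
Tukey's method and Bonferroni intervals require $y_d-y_j>\{2+o(1)\}\lambda$. For
the step-down tests, note that a fixed positive fraction of the areas have
$|y_d|\leqslant1$, with probability tending to one. As long as no two of these are
ordered, the critical difference is $\{2+o(1)\}\lambda$. By induction, no two of
them are ever ordered. Now use \eqref{eq:pairs} with $z$ slightly below $2$, and
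Markov's inequality.

The variables $\theta_d-\gamma y_d$ are independent and normal with variance
$\gamma$, and $\max_d|y_d|=O_P(\lambda)$. So coverage by \eqref{eq:ebp} implies
$\hat q\geqslant\{\sqrt\gamma-o_P(1)\}\lambda$. Two intervals are disjoint only if
$\hat\gamma|y_d-y_j|>2\hat q$. Use \eqref{eq:pairs} with $z$ slightly below
$2/\sqrt\gamma$. The limiting exponent $4-2/\gamma$ is negative for $\gamma<1/2$.

\medskip\noindent\textbf{Part (b).}
We use the notation of Section~\ref{app:pg}. Every exact upper Bonferroni limit for
$\mu_j$ is at least $\log(2D/\alpha)>T$. A lower limit exceeds $T$ only if
$P\{\mathrm{Poiss}(T)\geqslant y_d\}\leqslant\alpha/(2D)$. As $I(x,1)<1$ for
$1\leqslant x<e$, this requires $y_d\geqslant\{e-o(1)\}T$. The expected number of
such areas is $D^{1-eh+o(1)}$, and each is placed above at most $D$ others.

For \eqref{eq:ebp}, take $0<b<1/r^2$ and $x=(1-r)b$. Since $h=-r-\log(1-r)$, we have
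$xh+I(x,b)=br^2<1$. With probability tending to one, some area therefore has
$y_d=\lfloor xT\rfloor$ and $\mu_d\geqslant\gamma bT$, so that
$\mu_d-\gamma y_d\geqslant\gamma brT$. Let $b$ approach $1/r^2$, and note that
$\max_dy_d=O_P(T)$. Coverage then implies $\hat q\geqslant\{\gamma/r-o_P(1)\}T$. An
area can thus be placed above another only if $y_d\geqslant\{2/r-o_P(1)\}T$.
Counting these areas as before gives the result. \hfill$\square$

\end{document}
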